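\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newcommand{\PR}{\mathbf{P}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\var}{var}
\DeclareMathOperator{\cov}{cov}
\DeclareMathOperator{\sgn}{sgn}

\title{Asymptotically sharp variance bounds for\\ degenerate U-statistics of rare events}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Nikoo, Zhang and Leung found the best upper bound on the variance of a U-statistic in terms of the degree $m$, rank $d$ and variance of its kernel. We study how far it can be improved when the kernel is the indicator of an event. Kernels built from random $d$-uniform hypergraphs show that the bound can never be reduced below $\log 2$ times its value. For events whose probability is below a threshold depending only on $d$, we prove that these kernels give the worst-case variance as $m\to\infty$, uniformly in the sample size. For events of any probability and $m\ge 2d$, we determine the possible improvement up to factors depending only on $d$. An example shows that, for large $d$, the restriction to rare events cannot be removed from the sharp result.
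\end{abstract}

\section{Introduction}

Let $X_1,\dots,X_n$ be independent observations with a common law on a measurable space $M$. Write $[k]\equiv\{1,\dots,k\}$ and $X_S\equiv(X_i)_{i\in S}$. For $m<n$, a symmetric square-integrable kernel $h$ on $M^m$ defines the U-statistic
\[
U_n\equiv\binom nm^{-1}\sum_{S\subseteq[n],\,|S|=m}h(X_S)
\]
of \citet{Hoeffding1948}. Put $\theta\equiv\E[h]$ and $\zeta_c\equiv\var\big[\E[h\mid X_{[c]}]\big]$ for $0\le c\le m$. The kernel has \emph{rank at least $d$} if $\zeta_{d-1}=0$.

Every square-integrable function $f$ of $X_{[m]}$ is the sum of the orthogonal components
\[
f_S\equiv\sum_{T\subseteq S}(-1)^{|S\setminus T|}\,\E[f\mid X_T],\qquad S\subseteq[m].
\]
We call $f^{=j}\equiv\sum_{|S|=j}f_S$ its part of \emph{level} $j$, define $f^{\ge j}$ and $f^{>j}$ accordingly, and write $\|\cdot\|$ for the $L^2$ norm. Let $H$ be the size of the intersection of two independent uniform $m$-subsets of $[n]$. The classical variance formulas then read
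\begin{equation}\label{exact}
\var[U_n]=\E[\zeta_H]=\sum_{j=1}^mB_{n,m}(j)\,\|h^{=j}\|^2,
\qquad
B_{n,m}(j)\equiv\frac{\binom mj}{\binom nj}=\E\bigg[\frac{\binom Hj}{\binom mj}\bigg].
\end{equation}

Many kernels record a yes-or-no outcome, such as the vote of a classifier or the decision of a test run on a subsample. In this article we ask how large \eqref{exact} can be for such kernels when their mean and rank are given.

\section{Main results}

Suppose that $h$ takes values in $\{0,1\}$, and put
\[
\sigma^2\equiv\theta(1-\theta)=\zeta_m,\qquad a\equiv\max(\theta,1-\theta).
\]
If $h$ has rank at least $d$, then \citet[Theorem 1]{NZL2026} give
\begin{equation}\label{nzl}
\var[U_n]\le B_{n,m}(d)\,\sigma^2,
\end{equation}
with equality exactly when $h-\theta=h^{=d}$. Their constant is optimal among all kernels, but their extremal kernels are in general not two-valued. For $0<\theta<1$ we therefore define
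\[
V_{n,m}(d,\theta)\equiv\sup\var[U_n],
\]
where the supremum is over all sample spaces, all laws, and all symmetric $\{0,1\}$-valued kernels of degree $m$, mean $\theta$ and rank at least $d$. Allowing $[0,1]$-valued kernels gives the same supremum; see Appendix~\ref{app:lower}.

Our candidate for the worst case is
\begin{equation}\label{candidate}
h(x_1,\dots,x_m)=\one\{\text{some $d$ of the points }x_1,\dots,x_m\text{ form an edge of }\Gamma\},
\end{equation}
or its complement, where $\Gamma$ is a random $d$-uniform hypergraph on a very large set. A small correction makes its rank at least $d$, and its variance is then approximately
\[
Q_{n,m}(d,\theta)\equiv\E\big[a^{2-\beta_H}\big]-a^2,\qquad\text{where }\beta_c\equiv\binom cd\Big/\binom md .
\]
Improvements on \eqref{nzl} are naturally measured in units of
\[
R_{n,m}(d)\equiv\frac{n-m}{n-d}\,B_{n,m}(d).
\]
We abbreviate these quantities to $V$, $Q$, $R$ and $B=B_{n,m}(d)$. Our main result, proven in Appendix~\ref{app:main}, confirms the candidate for rare events.

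\begin{theorem}[Worst-case variance for rare events]\label{thm:main}
For every $d\ge1$ there are constants $\theta_d,C_d>0$ such that, whenever $2d\le m<n$ and $\min(\theta,1-\theta)\le\theta_d$,
\begin{equation}\label{main}
Q\le V\le Q+\frac{C_d}{m}\,\sigma^4R.
\end{equation}
More precisely, let $h$ be a $\{0,1\}$-valued kernel of rank at least $d$ with $0<\theta\le\theta_d$. Let $h^*$ be the indicator that $\E[h\mid X_S]>1/2$ for some $d$-subset $S$ of $[m]$. Then
\begin{equation}\label{stable}
\var[U_n]\le Q+\Big\{\frac{C_d\,\sigma^4}{m}-\frac{\PR(h\ne h^*)}{30}\Big\}R.
\end{equation}
\end{theorem}

To judge the remainder in \eqref{main}, we show in Appendix~\ref{app:lower} that
\begin{equation}\label{deficit}
\tfrac14\sigma^4R\le B\sigma^2-Q\le 2d\,\sigma^4R\qquad(m\ge2d).
\end{equation}
So Theorem~\ref{thm:main} determines the improvement $B\sigma^2-V$ itself with relative error $O(1/m)$, uniformly in $n$ and in the permitted $\theta$. For example, if $d$ is fixed, $m\to\infty$ and $n/m\to\infty$, then in this range of $\theta$ the factor $\sigma^2=a(1-a)$ in \eqref{nzl} can be replaced asymptotically by $a^2\log(1/a)$, and by nothing smaller. Inequality \eqref{stable} adds that nearly extremal kernels are close to the form \eqref{candidate} for some hypergraph $\Gamma$.

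Without any restriction on $\theta$, we can still find the order of the improvement. The next theorem is proven in Appendices~\ref{app:lower} and~\ref{app:gap}.

\begin{theorem}[Events of arbitrary probability]\label{thm:all}
Let $1\le d\le m<n$ and $0<\theta<1$.
\begin{enumerate}
\item[(i)] $V\ge Q\ge a^2\log(1/a)\,B\ge(\log2)\,B\sigma^2$.
\item[(ii)] If $m\ge2d$, then $c_d\,\sigma^4R\le B\sigma^2-V\le2d\,\sigma^4R$, where $c_d>0$ depends only on $d$.
\end{enumerate}
\end{theorem}

By part (i), $B$ remains the correct scale for indicator kernels, up to an absolute constant, at every sample size, degree and rank. By part (ii), indicator kernels never attain \eqref{nzl} once $m\ge2d$. For $d=2$ this condition on $m$ is best possible: for independent fair signs, the kernel $\one\{x_1=x_2=x_3\}=(1+x_1x_2+x_1x_3+x_2x_3)/4$ gives equality in \eqref{nzl}.

The closest earlier work concerns $d=1$. There, maximizing $\zeta_c$ is the dense limit of maximizing the sum of squared degrees of $c$-sets in an $m$-uniform hypergraph with a given number of edges, and \eqref{candidate} is the complement of a clique. \citet{AK1978} solved the case $m=2$. Two recent preprints treat general $m$ at all densities, for $c=m-1$ \citep{Zeng2026} and for $c=1$ \citep{Deg2026}. Our contribution is the degenerate case $d\ge2$, for which we know of no earlier result.

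We borrow several ideas. The approximation of nearly low-degree Boolean functions by simple ones goes back to \citet{FKN2002}, and sparse hypergraphs play this role in \citet{DFH2024}. Lemma~\ref{lem:moment} below is a variant of the moment inequalities of \citet{GLZ2000} and of the global hypercontractivity of \citet{KLLM2024}, and its use in Step~2 of Appendix~\ref{app:main} follows the latter. The positivity argument in Appendix~\ref{app:gap} is familiar from fourth moment theorems \citep{NP2005}. The threshold $2d$ also appears for exactly low-degree Boolean functions on a slice \citep{Filmus2023}.

One might hope that $V=Q$ always. The following proposition, proven in Appendix~\ref{app:examples}, shows that neither the remainder nor the restriction on $\theta$ can be deleted from Theorem~\ref{thm:main} in general.

\begin{proposition}[Kernels that beat the random hypergraph]\label{prop:examples}\leavevmode
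\begin{enumerate}
\item[(i)] Let $d=2$ and $3\le m<n$. Then $V>Q$ for all sufficiently small $\theta$.
\item[(ii)] Let $d$ be fixed and sufficiently large, and let $\theta=1/2$. If $m\to\infty$ and $m/n\to1-(d-1)^{-3}$, then $\liminf\,(V-Q)>0$.
\end{enumerate}
\end{proposition}

The example in (ii) raises the rank of a product kernel by an exponentially small change, in the spirit of the approximate resilience of \citet{DFTWW2015}. It uses a ratio $m/n$ close to one. For $d\ge2$ we do not know whether $V/Q\to1$ for every $\theta$ when $m$ and $n/m$ both diverge. Nor do we know whether $\theta_d$ and $c_d$ can be chosen independently of $d$.

\section{Application to the stability of degenerate decision rules}

Regard a $\{0,1\}$-valued kernel as a decision based on $m$ observations. Rank at least $d$ then says that the decision is independent of any $d-1$ of them. Its sensitivity to replacing one observation is
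\[
\iota(h)\equiv\PR\big(h(X_1,\dots,X_{m-1},X_m)\ne h(X_1,\dots,X_{m-1},X_{m+1})\big).
\]
The bound \eqref{nzl} with $n=m+1$ gives $m\,\iota(h)\ge2d\,a(1-a)$. For rare decisions, the optimal constant as $m\to\infty$ is instead $2d\,a\log(1/a)$.

\begin{corollary}[Most stable rules of a given rank]
Let $m\ge2d$ and $\min(\theta,1-\theta)\le\theta_d$. Over all laws and symmetric $\{0,1\}$-valued kernels with mean $\theta$ and rank at least $d$,
\[
2a(1-a^{d/m})-\frac{2C_d\,\sigma^4}{m^2}\le\inf\iota(h)\le2a(1-a^{d/m}).
\]
\end{corollary}

This is \eqref{main} at $n=m+1$. Indeed $\iota(h)=2(\zeta_m-\zeta_{m-1})$, and at this sample size
\[
\var[U_n]=\sigma^2-\frac{m}{m+1}\,\frac{\iota(h)}2,\qquad
Q=\sigma^2-\frac m{m+1}\,a(1-a^{d/m}),\qquad R=\frac1{m+1}.
\]

\appendix

\section{Proof of Theorem~\ref{thm:all}(i) and of \eqref{deficit}}\label{app:lower}

\paragraph{Rounding.}
Let $h$ be $[0,1]$-valued. Attach to each $X_i$ an independent uniform variable $W_i$ on $[0,1)$, and let $h'$ be the indicator that the fractional part of $W_1+\dots+W_m$ is less than $h(X_{[m]})$. Given fewer than $m$ of the enlarged observations, $h'$ and $h$ have the same conditional expectation. Hence they share $\theta,\zeta_1,\dots,\zeta_{m-1}$, while $\var[h']=\sigma^2\ge\var[h]$. By \eqref{exact}, $V$ is also the supremum over $[0,1]$-valued kernels. Replacing $h$ by $1-h$ shows that $V$ depends on $\theta$ only through $a$.

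\paragraph{The construction.}
Fix $n,m,d,a$, let $X_1$ be uniform on $[s]$, and let $s\to\infty$. To each $d$-subset $A$ of $[s]$ assign an independent Bernoulli variable $\xi_A$ with mean $q\equiv a^{1/\binom md}$. Let $u(x_1,\dots,x_m)$ be the product of $\xi_A$ over the $d$-subsets of $\{x_1,\dots,x_m\}$ if the $x_i$ are distinct, and let $u=a$ otherwise. Below, $\E$ averages over the sample with $\xi$ held fixed.

For $x\in[s]^{d-1}$, the quantity $\E[u\mid X_{[d-1]}=x]$ has mean $a$ with respect to $\xi$. Every $A$ has some number $j\ge1$ of elements outside $x$. There are at most $2^ds^j$ such sets, and changing one of the corresponding $\xi_A$ changes this quantity by at most $(m/s)^j$. The squared changes sum to $O(1/s)$. By the bounded differences inequality and a union bound, with probability tending to one,
\begin{equation}\label{regular}
\max_x\big|\E[u\mid X_{[d-1]}=x]-a\big|\le s^{-1/4}.
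\end{equation}

Two $m$-sets sharing $c$ points contain $(2-\beta_c)\binom md$ different $d$-subsets between them. So, for the kernel $u$, the mean of $\E[U_n^2]$ with respect to $\xi$ tends to $Q+a^2$. Since $0\le U_n\le1$, some realization of $\xi$ satisfies both \eqref{regular} and $\E[U_n^2]\ge Q+a^2-o(1)$.

By \eqref{regular}, the function $a+u^{\ge d}$ differs from $u$ by at most some $\delta=o(1)$ everywhere. As $a\ge1/2$, the kernel
\[
h\equiv a+\frac{1-a}{1-a+\delta}\,u^{\ge d}
\]
takes values in $[0,1]$. It has mean $a$ and rank at least $d$, and $\sup|h-u|\to0$. Hence $V\ge Q$.

\paragraph{Estimates on $Q$.}
Put $\ell\equiv\log(1/a)$. The remaining inequalities of Theorem~\ref{thm:all}(i) follow from $a^{-\beta}-1\ge\beta\ell$, from $\E[\beta_H]=B$, and from the fact that $a\ell/(1-a)$ increases with $a$.

For $m>d$ put $t_c\equiv(m-c)/(m-d)$. Then
\begin{equation}\label{tc}
\beta_c(1-t_c)=\binom c{d+1}\Big/\binom m{d+1},
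\qquad
\E[\beta_Ht_H]=B_{n,m}(d)-B_{n,m}(d+1)=R.
\end{equation}
Also $(m-c)/m\le1-\beta_c\le d(m-c)/m$, so that
\begin{equation}\label{bt}
t_c/2\le1-\beta_c\le d\,t_c\qquad(m\ge2d).
\end{equation}
On $[0,1]$, the second derivative of $\beta\mapsto a^{2-\beta}$ lies between $a^2\ell^2\ge\sigma^4$ and $a\ell^2\le(1-a)^2\le4\sigma^4$. The error formula for linear interpolation gives
\[
\tfrac12\sigma^4\beta(1-\beta)\le\beta\sigma^2-(a^{2-\beta}-a^2)\le2\sigma^4\beta(1-\beta).
\]
Together with \eqref{tc} and \eqref{bt}, this proves \eqref{deficit}. Finally, $0\le a^{-\beta}-1-\beta\ell\le\beta^2\ell$, and \eqref{tc} yields $\E[\beta_H^2]\le\E[\beta_HH/m]\le(d/m+m/n)B$. Thus $Q=a^2\ell B\{1+O(d/m+m/n)\}$, which gives the limit stated after \eqref{deficit}.

\section{A moment inequality and the proof of Theorem~\ref{thm:all}(ii)}\label{app:gap}

In this appendix and the next, $C$ and the constants implicit in $O(\cdot)$ depend only on $d$ and may change from line to line. For a function $F$ of $X_{[m]}$, put $I_T(F)\equiv\sum_{S\supseteq T}\E[F_S^2\mid X_T]$.

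\begin{lemma}\label{lem:moment}
Let $F=F^{=j}$ and $F'=F'^{\,=j'}$ be bounded, and let $A\equiv3+2d$. Then
\begin{equation}\label{moment}
\E[F^2F'^2]\le\sum_{T\subseteq[m]}(1+1/d)^{|T|}A^{j+j'-2|T|}\,\E[I_T(F)I_T(F')].
\end{equation}
Moreover $\sum_T\E[I_T(F)]=2^j\|F\|^2$, and if $F=f^{=j}$, then
\begin{equation}\label{global}
I_T(F)\le4^{|T|}\max_{T'\subseteq T}\E[f^2\mid X_{T'}].
\end{equation}
\end{lemma}

\begin{proof}
Let $u,u'$ be fixed vectors and $Y,Y'$ centered random vectors in a real Hilbert space. Expand $|u+Y|^2|u'+Y'|^2$. The terms linear in $(Y,Y')$ have mean zero. For the other mixed terms use
\begin{align*}
4|u||Y||u'||Y'|&\le2|u|^2|Y'|^2+2|u'|^2|Y|^2,\\
2|u||Y||Y'|^2&\le2d\,|u|^2|Y'|^2+|Y|^2|Y'|^2/(2d),
\end{align*}
and the last inequality with the primes exchanged. This gives
\begin{equation}\label{onevar}
\E\big[|u+Y|^2|u'+Y'|^2\big]\le(|u|^2+A\E|Y|^2)(|u'|^2+A\E|Y'|^2)+(1+1/d)\,\E\big[|Y|^2|Y'|^2\big].
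\end{equation}

We show by induction on $m$ that all bounded Hilbert-valued $F,F'$ satisfy
\[
\E\big[|F|^2|F'|^2\big]\le\sum_T(1+1/d)^{|T|}\,\E[\tilde I_T(F)\tilde I_T(F')],
\qquad
\tilde I_T(F)\equiv\sum_{S\supseteq T}A^{|S\setminus T|}\,\E[|F_S|^2\mid X_T].
\]
The case $m=0$ is trivial. Apply \eqref{onevar} in the variable $X_m$, with $u$ the average of $F$ over $X_m$ and $Y=F-u$, and likewise for $F'$. The first factor on the right is the squared norm of $u+\sqrt A\,Y$ in the Hilbert space of square-integrable functions of $X_m$. The induction hypothesis in that space gives the terms with $m\notin T$. The hypothesis applied to $Y,Y'$ with $X_m$ fixed gives the terms with $m\in T$. This completes the induction, and \eqref{moment} is a special case.

The identity holds because each $S$ of size $j$ has $2^j$ subsets. For \eqref{global}, let $E_i$ average over $X_i$. Given $X_T$, the components $f_S$ with $S\supseteq T$ are orthogonal, and they sum to $\prod_{i\in T}(1-E_i)f$. Expand this product into $2^{|T|}$ terms and apply the triangle and Jensen inequalities.
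\end{proof}

The upper bound in Theorem~\ref{thm:all}(ii) follows from $V\ge Q$ and \eqref{deficit}. For the lower bound, write a $\{0,1\}$-valued kernel of rank at least $d$ as $h=\theta+F+h^{>d}$, where $F=\sum_{|S|=d}g(X_S)$ is its part of level $d$. The part of $F^2$ of level $2d$ is
\[
\Xi\equiv\sum_{S\cap S'=\emptyset}g(X_S)g(X_{S'}),
\]
summed over ordered pairs of $d$-sets.

In the expansion of $\E[\Xi^2]$, two pairs with different unions contribute zero. Two pairs with the same union cut it into four blocks and contribute
\[
\E[g(Y_1,Y_2)g(Y_3,Y_4)g(Y_1,Y_3)g(Y_2,Y_4)]
=\E\Big[\big(\E[g(Y_1,Y_2)g(Y_1,Y_3)\mid Y_2,Y_3]\big)^2\Big]\ge0.
\]
Here the $Y_i$ are the observations in the blocks, and we used the symmetry of $g$ and the fact that $Y_1$ and $Y_4$ have the same length. Keeping only equal and reversed pairs, we obtain for $m\ge2d$
\[
\|\Xi\|^2\ge2\binom{m-d}d\binom md^{-1}\|F\|^4\ge2\cdot4^{-d}\,\|F\|^4.
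\]

Lemma~\ref{lem:moment}, with $I_T(F)\le4^d$, gives $\|F\Xi\|\le C\|\Xi\|$. Since $h^2=h$,
\[
(\theta+F)^2-(\theta+F)=-h^{>d}\,(F+\theta+h-1).
\]
Take the inner product with $\Xi$ and use $|\theta+h-1|\le1$ to get $\|\Xi\|^2\le C\|h^{>d}\|\,\|\Xi\|$. Hence $\|F\|^4\le C\|h^{>d}\|^2$. As $\|F\|^2+\|h^{>d}\|^2=\sigma^2\le1$, it follows that $\|h^{>d}\|^2\ge c_d\sigma^4$. Finally, \eqref{exact} and \eqref{tc} give $\var[U_n]\le B\sigma^2-R\,\|h^{>d}\|^2$, which completes the proof.

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

By Theorem~\ref{thm:all}(i) and complementation, it suffices to prove \eqref{stable}. Throughout, $\theta$ is sufficiently small in terms of $d$, and $a=1-\theta$. Put
\[
f\equiv h^*-h,\qquad\eps\equiv\E[f^2]=\PR(h\ne h^*).
\]
We will show that, for $d\le c\le m$,
\begin{equation}\label{goal}
\zeta_c\le a^{2-\beta_c}-a^2+\beta_ct_c\Big(\frac{C\theta^2}m-\frac\eps{30}\Big).
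\end{equation}
Both sides vanish for $c<d$, so \eqref{exact} and \eqref{tc} then give \eqref{stable}.

The idea is that a discrepancy $\eps$ between $h$ and $h^*$ costs a fixed multiple of $\eps$ in \eqref{goal}. Overlaps between the edges that define $h^*$ could offset this cost. However, the rank condition bounds their effect by a small multiple of $\eps$ plus $O(\theta^2/m)$.

\paragraph{Step 1: the hypergraph is sparse.}
From now on $S,S'$ denote $d$-subsets of $[m]$. Let $J_S\equiv\one\{\E[h\mid X_S]>1/2\}$, and call $S$ an \emph{edge} if $J_S=1$. Put
\[
K_c\equiv\prod_{S\subseteq[c]}(1-J_S),\qquad k_c\equiv\E[K_c],\qquad K\equiv K_m=1-h^*,\qquad k\equiv k_m.
\]
For $|T|<d$ put $\lambda_T\equiv\sum_{S\supseteq T}\E[J_S\mid X_T]$, and let $\lambda\equiv\lambda_\emptyset$.

By the rank condition, $h_S=\E[h\mid X_S]-\theta$ and $\E[h^2\mid X_T]=\theta$. Given $X_T$, the $h_S$ with $S\supseteq T$ are orthogonal and satisfy $\E[hh_S\mid X_T]=\E[h_S^2\mid X_T]$. Bessel's inequality gives $\sum_{S\supseteq T}\E[h_S^2\mid X_T]\le\theta$. Since $h_S>1/4$ on edges, $\lambda_T\le16\theta$. Grouping the sets $S$ by their intersection with a set $A$, we deduce that
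\begin{equation}\label{sparse}
\sum_{S\ne A}\E[J_S\mid X_A]\le C\theta\qquad(|A|\le d).
\end{equation}

\paragraph{Step 2: a fixed share of $f$ lies above level $d$.}
As $f^2=|f|\le h+h^*$, \eqref{sparse} gives $\E[f^2\mid X_T]\le C\theta$ for $|T|<d$. In particular $\eps\le C\theta$. If $J_S=1$, then $\E[f\mid X_S]\in[0,1/2]$. If $J_S=0$, then $\E[f\mid X_S]\in[-1/2,C\theta]$ by \eqref{sparse}. Hence $|f_S|\le1/2+C\theta$.

Write $w_j\equiv\|f^{=j}\|^2$ and $w_>\equiv\|f^{>d}\|^2$. Lemma~\ref{lem:moment} and $(1+1/d)^d<3$ give
\[
\E[(f^{=j})^4]\le C\theta\,w_j\quad(0\le j<d),\qquad\E[(f^{=d})^4]\le(3/4+C\theta)\,w_d.
\]
Since $f$ takes values in $\{-1,0,1\}$, H\"older's inequality gives $w_j^4=(\E[ff^{=j}])^4\le\eps^3\,\E[(f^{=j})^4]$. As $(3/4)^{1/3}<0.91$, we conclude that
\begin{equation}\label{levels}
w_j\le C\theta^{1/3}\eps\quad(0\le j<d),\qquad w_>\ge\eps/20.
\end{equation}

\paragraph{Step 3: edges rarely overlap.}
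Let $p_j\equiv\E[J_SJ_{S'}]$ for $|S\cap S'|=j$, so that $p_j\ge p_0$ by Jensen's inequality. Put
\[
\gamma\equiv\theta^{1/3}\eps+\theta^2/m.
\]
We claim that
\begin{equation}\label{overlap}
p_j\le C\gamma\,m^{j-2d}\qquad(1\le j<d).
\end{equation}
With sums over $1\le|T|<d$, let $\Lambda\equiv\sum_T\lambda_T$ and
\[
\Delta\equiv\sum_T\E[\lambda_T^2]=\sum_{j=1}^{d-1}\binom mj\binom{m-j}{d-j}^2p_j .
\]
It suffices to show that $\Delta\le C\gamma$. Clearly $\E[\Lambda]\le C\theta$. The variables $\lambda_T,\lambda_{T'}$ are independent when $T\cap T'=\emptyset$. If $|T\cap T'|=i\ge1$, then $\E[\lambda_T\lambda_{T'}]\le m^{2d-|T|-|T'|}p_i$, and there are $O(m^{|T|+|T'|-i})$ such pairs of given sizes. Therefore $\var[\Lambda]\le C\Delta$.

Fix $T$ with $1\le|T|<d$. The event that no edge is disjoint from $T$ is independent of $X_T$ and has probability at most $k+d^2\lambda/m$. It contains the disjoint events $\{K=1\}$ and $\{S\text{ is the only edge}\}$, for $S\supseteq T$. By \eqref{sparse},
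\[
\E[K\mid X_T]+(1-C\theta)\lambda_T\le k+d^2\lambda/m.
\]
The rank condition says that $K+f=1-h$ has constant conditional expectation given $X_T$. Thus
\[
\lambda_T/2\le\E[f\mid X_T]-\E[f]+C\theta/m.
\]
Multiply by $\lambda_T$, take expectations and sum over $T$. Since $\Lambda$ has no part of level $d$ or higher, \eqref{levels} gives
\[
\Delta/2\le\cov(f,\Lambda)+C\theta^2/m\le C\sqrt{\gamma\Delta}+C\gamma.
\]
Hence $\Delta\le C\gamma$, and \eqref{overlap} follows.

\paragraph{Step 4: an approximate martingale.}
For $d\le i\le m$, let $N_i$ be the number of edges with largest element $i$, and put
\[
\mu_i\equiv\E[N_i]=\lambda(\beta_i-\beta_{i-1}),\qquad
Y_i\equiv\E[N_i\mid X_{[i-1]}],\qquad
\pi_i\equiv\PR(N_i\ge1\mid X_{[i-1]}).
\]
The difference $\beta_i-\beta_{i-1}=\binom{i-1}{d-1}/\binom md$ is within a factor $C$ of $b_i\equiv i^{d-1}/m^d$. Counting pairs of sets by the size of their intersection and using \eqref{overlap}, we find
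\begin{equation}\label{pairs}
\E[N_i(N_i-1)]\le C\sum_{j=1}^{d-1}i^{2d-j-1}p_j\le C\gamma b_i,
\qquad
\var[Y_i]\le C\sum_{j=1}^{d-1}i^{2d-j-2}p_j\le\frac{C\gamma b_i}m.
\end{equation}
We also have $\mu_i^2\le C\theta^2b_i/m\le C\gamma b_i$.

Now $0\le\pi_i\le Y_i$ and $\E[Y_i-\pi_i]\le\E[N_i(N_i-1)]$. Moreover, $|\pi_i-\mu_i|\le|Y_i-\mu_i|+\min(\mu_i,Y_i-\pi_i)$. It follows that
\begin{equation}\label{pi}
\|\pi_i-\mu_i\|^2\le2\var[Y_i]+2\mu_i\,\E[N_i(N_i-1)]\le C\gamma b_i/m.
\end{equation}
For $S$ with largest element $i$, delete from $K_{i-1}$ the factors indexed by sets $S'$ that meet $S$. The result is independent of $J_S$, and exceeds $K_{i-1}$ by at most the sum of the deleted $J_{S'}$. So $|\cov(K_{i-1},J_S)|$ is at most the sum of $p_{|S\cap S'|}+p_0$ over those $S'$. The count used in \eqref{pairs} gives
\begin{equation}\label{covKN}
|\cov(K_{i-1},N_i)|\le C\gamma b_i.
\end{equation}

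For $d-1\le c\le m$ define $\kappa_c\equiv e^{-\lambda(1-\beta_c)}$ and $G_c\equiv\kappa_cK_c$. The drift
\[
D_i\equiv\E[G_i\mid X_{[i-1]}]-G_{i-1}=\kappa_iK_{i-1}(1-e^{-\mu_i}-\pi_i)
\]
is a symmetric function of $X_{[i-1]}$. Since $|1-e^{-\mu_i}-\mu_i|\le\mu_i^2$, the bounds \eqref{pairs}--\eqref{covKN} show that
\begin{equation}\label{drift}
\|D_i\|\le\frac{C\sqrt\gamma}m\Big(\frac im\Big)^{(d-1)/2},
\qquad|\E[D_i]|\le C\gamma\,(\beta_i-\beta_{i-1}).
\end{equation}

Put $\phi_c\equiv\lambda+\log\E[G_c]=\log k_c+\lambda\beta_c$. We have $\phi_{d-1}=0$ and $\E[G_c]\ge1/2$. So \eqref{drift} gives $|\phi_c|\le C\gamma\beta_c$ and $|\phi_m-\phi_c|\le C\gamma(1-\beta_c)$. Furthermore,
\[
\log k_c-\beta_c\log k=(1-\beta_c)\phi_c-\beta_c(\phi_m-\phi_c),
\qquad
\log\kappa_c-(1-\beta_c)\log k=-(1-\beta_c)\phi_m.
\]
Using \eqref{bt}, we obtain
\begin{equation}\label{kc}
k_c=k^{\beta_c}+O(\gamma\beta_ct_c),\qquad\kappa_c=k^{1-\beta_c}+O(\gamma t_c).
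\end{equation}

\paragraph{Step 5: the remainder contracts.}
Let $Z_c\equiv\E[1-h\mid X_{[c]}]-G_c$. Then $Z_m=f$, the function $Z_{d-1}$ is constant, and
\begin{equation}\label{recursion}
Z_{i-1}=\E[Z_i\mid X_{[i-1]}]+D_i.
\end{equation}
Conditioning a symmetric function of $X_{[i]}$ on $X_{[c]}$ multiplies the squared norm of its part of level $j$ by $\binom cj/\binom ij$. This factor is non-increasing in $j$.

Fix $c\ge d$ and write $\beta=\beta_c$, $t=t_c$. Iterating \eqref{recursion} and using \eqref{tc} gives
\[
\beta^{-1/2}\|Z_c^{\ge d}\|\le\{w_d+(1-t)w_>\}^{1/2}+\sum_{i=c+1}^m\beta_{i-1}^{-1/2}\|D_i\|.
\]
Here $\beta_{i-1}\ge(i/m)^d/C$, so by \eqref{drift} the last sum is at most $C\sqrt\gamma\sum_{i>c}(im)^{-1/2}\le C\sqrt\gamma\,t$. Hence
\begin{equation}\label{high}
\|Z_c^{\ge d}\|^2\le\beta\big\{w_d+(1-t)w_>+Ct(\sqrt{\gamma\eps}+\gamma)\big\}.
\end{equation}

For a level $1\le j<d$, put $y_i\equiv\{\binom mj/\binom ij\}^{1/2}\|Z_i^{=j}\|$. Then $y_{d-1}=0$ and $y_m=\sqrt{w_j}$. By \eqref{drift} and \eqref{recursion},
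\[
|y_i-y_{i-1}|\le\frac{C\sqrt\gamma}m\Big(\frac im\Big)^{(d-1-j)/2}.
\]
If $c\le m/2$, we sum upwards from $d-1$. Since $t\ge1/2$, this gives $\|Z_c^{=j}\|^2\le C\gamma(c/m)^{d+1}\le C\gamma\beta t$. If $c>m/2$, we sum downwards from $m$ to get $\|Z_c^{=j}\|\le y_c\le\sqrt{w_j}+C\sqrt\gamma\,t$. In this case $\beta\ge1/C$, so $1\le\beta(1+Ct)$ by \eqref{bt}. Since $w_j\le C\gamma$, both cases yield
\[
\|Z_c^{=j}\|^2\le\beta(w_j+C\gamma t).
\]
Add these bounds to \eqref{high}, and use \eqref{levels} and $C\sqrt{\gamma\eps}\le\eps/100+O(\gamma)$. The result is
\begin{equation}\label{varZ}
\var[Z_c]\le\beta\big\{\var[f]-t\eps/25+Ct\gamma\big\}.
\end{equation}

\paragraph{Step 6: conclusion.}
By the definition of $Z_c$,
\[
\zeta_c=2\kappa_c\cov(1-h,K_c)-\kappa_c^2\,k_c(1-k_c)+\var[Z_c].
\]
Let $s\equiv\E[f]=a-k$, so that $\var[f]=\eps-s^2$ and $\PR(h=0,K=0)=(\eps+s)/2$. If $[m]$ contains an edge, a uniformly random $c$-subset contains one with probability at least $\beta$. By symmetry, therefore,
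\[
\cov(1-h,K_c)=a(1-k_c)-\E[(1-h)(1-K_c)]\le a(1-k_c)-\beta(\eps+s)/2.
\]
Together with \eqref{varZ}, this gives
\[
\zeta_c\le(1-k_c)(2a\kappa_c-\kappa_c^2k_c)-\beta\kappa_c(\eps+s)+\beta(\eps-s^2)+\beta t(C\gamma-\eps/25).
\]
By \eqref{kc} and $1-k^\beta=O(\beta)$, replacing $k_c$ by $k^\beta$ and then $\kappa_c$ by $k^{1-\beta}$ changes the right side by $O(\gamma\beta t)$. With $z(x)\equiv x^{2-\beta}-x^2$, the inequality becomes
\[
\zeta_c\le z(k)+z'(k)s-\beta s^2+\beta\eps(1-k^{1-\beta})+\beta t(C\gamma-\eps/25).
\]
On $(0,1]$ we have $z''/2\ge-\beta-\beta(1-\beta)/2$. By Taylor's theorem, the first three terms on the right total at most $z(a)+\beta(1-\beta)s^2/2$. Also $s^2\le\eps^2\le C\theta\eps$, and $1-k^{1-\beta}\le C\theta(1-\beta)$ because $k\ge1-16\theta$. By \eqref{bt} and the definition of $\gamma$,
\[
\zeta_c\le z(a)+\beta t\big(C\theta^2/m+C\theta^{1/3}\eps-\eps/25\big).
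\]
For small enough $\theta_d$ this is \eqref{goal}, and the theorem is proved.

\section{Proof of Proposition~\ref{prop:examples}}\label{app:examples}

\paragraph{Part (i).}
We make the random graph of Appendix~\ref{app:lower} bipartite. Take $s$ even, give half of $[s]$ the sign $\chi=1$ and the other half $\chi=-1$, and let $\xi_{\{x,y\}}$ have mean $1-p+p\,\chi(x)\chi(y)$, where $0<p<1/2$. For a graph $\Gamma$ with $|\Gamma|$ edges and $\tau(\Gamma)$ triangles, and independent fair signs $\chi_i$ on its vertices, expansion of the product gives
\[
\Phi(\Gamma)\equiv\E\prod_{ij\in\Gamma}(1-p+p\chi_i\chi_j)=(1-p)^{|\Gamma|}\{1+\tau(\Gamma)p^3+O(p^4)\}\qquad(p\to0).
\]
Let $a$ be the value of $\Phi$ on the complete graph with $m$ vertices, and let $\Gamma_c$ be the union of two such graphs sharing $c$ vertices.

Conditioning on one sign does not change $\Phi$, so $\E[u\mid X_1=x]$ has mean $a+O(1/s)$ with respect to $\xi$. The argument of Appendix~\ref{app:lower} thus applies, and gives $V\ge\E[\Phi(\Gamma_H)]-a^2$ at $\theta=1-a$. Now $|\Gamma_c|=(2-\beta_c)\binom m2$ and $\tau(\Gamma_c)=2\binom m3-\binom c3$. By \eqref{tc},
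\[
\Phi(\Gamma_c)=a^{2-\beta_c}\Big\{1+\binom m3\beta_ct_c\,p^3+O(p^4)\Big\}.
\]
For fixed $m,n$ we obtain $V\ge Q+\binom m3Rp^3+O(p^4)$. As $1-a$ is continuous in $p$ and asymptotic to $\binom m2p$, this covers all small $\theta$.

\paragraph{Part (ii).}
Let $k\equiv d-1$ and $\lambda\equiv\log2$, and let $N=(N_1,\dots,N_k)$ have independent Poisson$(\lambda)$ coordinates. Then $\chi_i\equiv\sgn(N_i-\lambda)$ is a fair sign. Independently for each $i$, define a bit $b_i$ to be $0$ if $N_i=1$, to be $1$ if $N_i\ge2$, and to be Bernoulli$(1-\lambda)$ if $N_i=0$. Since $\PR(N_i=0)=1/2$ and $\PR(N_i=1)=\lambda/2$, the bit $b_i$ is Bernoulli$(1-\lambda)$ and independent of $\chi_i$, and
\begin{equation}\label{tilt}
\E\big[|N_i-\lambda|\,b_i\big]=\E\big[|N_i-\lambda|(1-b_i)\big]=\lambda/2.
\end{equation}
Define the $[-1,1]$-valued function
\[
\psi(N)\equiv\chi_1\cdots\chi_k\;\E\big[\sgn(k/2-b_1-\dots-b_k)\mid N\big],\qquad\sgn0\equiv0.
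\]

We claim that $\psi$ is orthogonal to every monomial $\prod_i(N_i-\lambda)^{j_i}$ of total degree at most $k$. If some $j_i=0$, this holds because $\chi_i$ is centered and independent of $b_i$. Otherwise all $j_i=1$. By \eqref{tilt}, the inner product then equals $\lambda^k\,\E[\sgn(k/2-\mathrm{Bin}(k,1/2))]=0$. On the other hand, Hoeffding's binomial tail bound gives
\begin{equation}\label{close}
\E|\psi(N)-\chi_1\cdots\chi_k|\le2e^{-2(\lambda-1/2)^2k}\le2e^{-k/14}.
\end{equation}

Now take $M=\{0,1,\dots,k\}$ with $\PR(X_1=i)=\lambda/m$ for $i\ge1$. Let $N^{(m)}$ count the values $1,\dots,k$ in $X_{[m]}$. As $m\to\infty$, it converges in law to $N$ and all its moments stay bounded. Polynomials of degree at most $k$ have a Lagrange basis $(P_\nu)$ on the nodes $\{\nu\in\mathbb Z_{\ge0}^k:\sum_i\nu_i\le k\}$. Put
\[
\varphi_m(\nu)\equiv-\frac{\E[\psi(N^{(m)})P_\nu(N^{(m)})]}{\PR(N^{(m)}=\nu)}
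\]
on these nodes, and $\varphi_m\equiv0$ elsewhere. Then $\sup|\varphi_m|\to0$, and $(\psi+\varphi_m)(N^{(m)})$ is exactly orthogonal to all polynomials in $N^{(m)}$ of degree at most $k$. Each $\PR(X_{[k]}=x\mid N^{(m)})$ is such a polynomial. Hence
\[
h\equiv\frac12+\frac{(\psi+\varphi_m)(N^{(m)})}{2(1+\sup|\varphi_m|)}
\]
is a symmetric $[0,1]$-valued kernel with mean $1/2$ and rank at least $k+1=d$.

Let $m/n\to\rho\equiv1-k^{-3}$, so that $H/m\to\rho$ in probability. The count vectors of two samples sharing $H$ points converge in law to a pair of copies of $N$ whose $i$th coordinates share a Poisson$(\rho\lambda)$ summand, independently over $i$. The two signs $\chi_i$ then have correlation $4e^{-\lambda(2-\rho)}-1=2^\rho-1$. By \eqref{close},
\[
\liminf4V\ge(2^\rho-1)^k-4e^{-k/14}=1-2\lambda k^{-2}+O(k^{-4}),
\]
whereas
\[
\lim4Q=2^{\rho^{k+1}}-1=1-2\lambda(k+1)k^{-3}+O(k^{-4}).
\]
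The implicit constants here are absolute. The difference $2\lambda k^{-3}+O(k^{-4})$ is positive for all large $k$, which proves (ii).

\begin{thebibliography}{99}

\bibitem[Ahlswede and Katona(1978)]{AK1978}
Ahlswede, R., Katona, G.O.H., 1978. Graphs with maximal number of adjacent pairs of edges. Acta Math. Acad. Sci. Hungar. 32, 97--120.

\bibitem[arXiv:2612.24469(2026)]{Deg2026}
arXiv:2612.24469, 2026. Maximizing the sum of squared degrees in every fixed rank. Preprint.

\bibitem[Dachman-Soled et~al.(2015)]{DFTWW2015}
Dachman-Soled, D., Feldman, V., Tan, L.-Y., Wan, A., Wimmer, K., 2015. Approximate resilience, monotonicity, and the complexity of agnostic learning. In: Proc. 26th ACM--SIAM Symposium on Discrete Algorithms.

\bibitem[Dinur et~al.(2024)]{DFH2024}
Dinur, I., Filmus, Y., Harsha, P., 2024. Sparse juntas on the biased hypercube. TheoretiCS 3.

\bibitem[Filmus(2023)]{Filmus2023}
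Filmus, Y., 2023. Junta threshold for low degree Boolean functions on the slice. Electron. J. Combin. 30.

\bibitem[Friedgut et~al.(2002)]{FKN2002}
Friedgut, E., Kalai, G., Naor, A., 2002. Boolean functions whose Fourier transform is concentrated on the first two levels. Adv. Appl. Math. 29, 427--437.

\bibitem[Gin\'e et~al.(2000)]{GLZ2000}
Gin\'e, E., Lata{\l}a, R., Zinn, J., 2000. Exponential and moment inequalities for U-statistics. In: High Dimensional Probability II. Birkh\"auser, pp. 13--38.

\bibitem[Hoeffding(1948)]{Hoeffding1948}
Hoeffding, W., 1948. A class of statistics with asymptotically normal distribution. Ann. Math. Statist. 19, 293--325.

\bibitem[Keevash et~al.(2024)]{KLLM2024}
Keevash, P., Lifshitz, N., Long, E., Minzer, D., 2024. Hypercontractivity for global functions and sharp thresholds. J. Amer. Math. Soc. 37, 245--279.

\bibitem[Nikoo et~al.(2026)]{NZL2026}
Nikoo, K., Zhang, L., Leung, D., 2026. Sharp upper and lower bounds on the variance of U-statistics. arXiv:2611.01690.

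\bibitem[Nualart and Peccati(2005)]{NP2005}
Nualart, D., Peccati, G., 2005. Central limit theorems for sequences of multiple stochastic integrals. Ann. Probab. 33, 177--193.

\bibitem[Zeng(2026)]{Zeng2026}
Zeng, J., 2026. Uniform asymptotics for the Kleitman--West problem. arXiv:2611.05162.

\end{thebibliography}

\end{document}
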